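\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,algorithm,algpseudocode}
\newcommand*{\QEDB}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\prox}{\mathbf{prox}}

\title{\LARGE \bf Anchored Newton ADMM: Quadratic Convergence for\\ Multi-agent Optimization without Regularity Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network of agents that minimize a sum of private convex functions and a convex regularizer, all of which may be nonsmooth and may encode constraints. Newton accelerations of the Alternating Direction Method of Multipliers (ADMM) are known to converge superlinearly under regularity conditions such as nonsingularity or an error bound. We show that no such condition is needed. We give one deterministic method that converges globally and R-quadratically, or with any other prescribed R-order, on every subanalytic convex problem that has a KKT point. The class includes logistic losses, the $\ell_1$ and nuclear norms, and degenerate semidefinite programs. After finitely many restarts, each iteration uses one batch of proximal evaluations whose size does not depend on the accuracy $\varepsilon$. In total, $O(\log\log(1/\varepsilon))$ proximal evaluations and vector exchanges suffice, without generalized Jacobians or line search. We prove that this dependence on $\varepsilon$ is optimal for deterministic methods, and that both the batch size and the start-up cost must depend on the problem.
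\end{abstract}

\section{INTRODUCTION}
In multi-agent optimization, $n$ agents joined by a communication graph look for a common solution of
\begin{gather}
\underset{x\in\R^d}{\text{minimize}}\ \ \sum_{i=1}^n f^i(x)+g(x). \label{prob}
\end{gather}
The cost $f^i$ is private to agent $i$, and $g$ is a regularizer. First-order splitting methods such as ADMM \cite{eb} distribute naturally, but they need many exchanges to reach high accuracy. Second-order variants aim to recover the speed of Newton's method, whose iteration count grows like $\log\log(1/\varepsilon)$.

Li, Freris, Voulgaris and Stipanovi\'c \cite{dn}, building on \cite{esom}, proposed DN-ADMM for (\ref{prob}). It exchanges only vectors, avoids backtracking, and never differentiates the proximal mapping. Its guarantee is a linear rate for smooth and strongly convex $f^i$. Distributed methods with quadratic or superlinear rates are known for smooth, strongly convex objectives \cite{dan,hu}.

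For nonsmooth problems, even the centralized theory rests on regularity at the solution. Semismooth Newton and quasi-Newton methods use nonsingular Jacobians, generalized or ordinary \cite{bdl,supermann,tsp}. Proximal Newton methods use an error bound \cite{yzs}, or a H\"older error bound with exponent above $1/2$ \cite{myzz}. Recent treatments of degenerate problems rely on polyhedral structure \cite{dfl,nvv}. These conditions fail easily. On $x^4$, Newton's method only multiplies the error by $2/3$, and private constraints can make the H\"older exponent exponentially small in $n$ (Example 1).

We propose Anchored Newton ADMM (AN-ADMM) and prove that it attains the Newton rate with none of these conditions. The functions need not be smooth or strongly convex, solutions need not be unique, and strict complementarity and Slater's condition may fail. We assume only convexity, a KKT point, and subanalyticity, which can be read off from the formulas defining the problem. Theorem 1 gives convergence of any prescribed R-order without knowledge of any problem constant. Theorem 2 gives a non-asymptotic bound over parametric families, and Theorem 3 gives lower bounds. To our knowledge, this is the first superlinear guarantee for a proximal splitting method on the whole class. Unlike DN-ADMM, the method computes sums over a spanning tree and evaluates the proximal mapping of each $f^i$ (see also Remark 1).

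The method pulls the ADMM iteration toward an anchor point with weight $t$, and follows the resulting fixed point as $t\to0$. The main observation is that, for a generic anchor, this path eventually avoids all nonsmooth points of the proximal mappings by a margin polynomial in $t$, even if its limit is such a point. Ordinary Newton steps therefore work in a thin tube around the path. Extrapolation of bounded degree is accurate enough to land in that tube after $t$ has been squared.

Several ingredients are classical. The anchored path is Browder's \cite{browder}, generic anchors appear in probability-one homotopies for smooth maps \cite{cmy}, and extrapolation along a path goes back to \cite{fm}. The closest idea is the power-series endgame of \cite{msw}, which extrapolates in a fractional power of $t$ to find singular roots of analytic systems. A square-root reparametrization gives superlinear interior-point methods for degenerate linear complementarity problems \cite{swm}, and a suitable root makes the semidefinite central path analytic \cite{bm}. For explicitly given polynomial data, real algebraic algorithms already have a $\log\log(1/\varepsilon)$ dependence \cite{renegar}. Here the maps are nonsmooth, need not be algebraic, and are available only through evaluations.

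{\it Notation}: Superscripts $i$ refer to agents and subscripts $k$ to iterations. Norms are Euclidean or induced by the Euclidean norm, and $[m]=\{1,\dots,m\}$. A null set has Lebesgue measure zero. A \emph{batch} is a set of evaluations whose arguments are all chosen before any of their results is seen.

\section{PRELIMINARIES}
\subsection{Problem formulation}
The graph $\mathcal G$ is undirected and connected. As in \cite{dn}, one agent $l$ holds the regularizer. We write $f^0=g$ and let agent $l$ also maintain the variables with superscript $0$.

{\it Assumption 1}. The functions $f^0,\dots,f^n:\R^d\to\R\cup\{+\infty\}$ are closed, proper and convex. There are $x_\star$ and $\xi^0_\star,\dots,\xi^n_\star$ with
\begin{gather}
\xi_\star^i\in\partial f^i(x_\star),\qquad \textstyle\sum_{i=0}^n\xi_\star^i=0. \label{kkt}
\end{gather}

\subsection{Proximal operators and subanalytic sets}
Fix $\mu>0$ and let
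\[
P^i(v)=\prox_{\mu f^i}(v)=\underset{x}{\text{argmin}}\,\big\{f^i(x)+\tfrac1{2\mu}\norm{x-v}^2\big\}.
\]
We call a set \emph{definable} if it is globally subanalytic. Such sets are generated from semialgebraic sets, and from graphs of real-analytic functions restricted to compact boxes, by finite unions, complements, products and projections. A map is definable if its graph is. We use the following facts \cite{vdm}.

(F1) A set described by a first-order formula in terms of definable sets is definable. Definable sets are Borel.

(F2) A definable subset of $\R$ is a finite union of points and intervals. A definable null set is nowhere dense. For each $r$, a definable map on an open set is $C^r$ outside a relatively closed null set.

We also use Puiseux's lemma with parameters, which follows from the subanalytic preparation theorem \cite{par,lr}.

(F3) If $\varphi:\Theta\times(0,1)\to\R$ is definable, there are positive integers $\rho,b$ such that, for each $\theta\in\Theta$, the function $\sigma^b\varphi(\theta,\sigma^\rho)$ agrees for small $\sigma>0$ with a function analytic at $0$. How small $\sigma$ must be may depend on $\theta$.

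{\it Assumption 2}. The restriction of each $P^i$ to every closed ball is definable.

{\it Lemma 1}. Assumption 2 holds if the epigraph of each $f^i$ meets every closed ball in a definable set.

{\it Proof}: See Appendix.

The epigraph condition holds for real-analytic functions on $\R^d$, for semialgebraic functions, and for $-\log\det$. It is preserved by affine substitutions. It is also preserved by sums, since closed proper convex functions are bounded below on balls. It therefore covers least-squares, logistic and hinge losses, the $\ell_1$, group and nuclear norms, and second-order cone and semidefinite constraints.

\subsection{The ADMM residual}
Let $N=(n+1)d$. For $z=(z^0,\dots,z^n)\in\R^N$ put $P(z)=(P^i(z^i))_i$, and let $\Pi$ replace every block by the average of all blocks. In Douglas--Rachford form \cite{eb}, consensus ADMM is $z\leftarrow z-F(z)$, where
\begin{gather}
F(z)=(I-2\Pi)P(z)+\Pi z. \label{F}
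\end{gather}
The matrix $I-2\Pi$ is orthogonal, so $I-2F=(I-2\Pi)(I-2P)$ is nonexpansive. Hence $F$ is monotone, and $F$ and $I-F$ are nonexpansive.

We also have $F(z)=(I-\Pi)P(z)+\Pi(z-P(z))$. Thus $F(z)=0$ exactly when the points $P^i(z^i)$ coincide and the subgradients $(z^i-P^i(z^i))/\mu$ sum to zero, which is (\ref{kkt}). The zero set $Z$ of $F$ is nonempty, closed and convex. Let $R$ bound the norm of one of its points.

{\it Example 1} (adapted from \cite{sturm}). Let $d=n+1$. Agent $i$ imposes the constraint $x_{i+1}^2\le x_i$ on the coordinates of $x$, and $g$ imposes $x_1\le0$. The only solution is $0$, and both assumptions hold. If every block of $z$ equals $(\eta,\eta^{1/2},\dots,\eta^{2^{-n}})$ with $\eta>0$, then $\norm{F(z)}=\eta$ while $\mathrm{dist}(z,Z)\ge\eta^{2^{-n}}$.

\section{ANCHORED NEWTON STEPS AND DISTRIBUTED IMPLEMENTATION}
\subsection{The anchored path}
Let $U$ be the open unit ball of $\R^N$. For an anchor $u\in U$ and $t\in(0,1)$, define
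\begin{gather}
G_t(z)=F(z)+t(z-u).
\end{gather}

{\it Lemma 2}. Under Assumption 1, $G_t$ has a unique zero $z_u(t)$, and the following hold.

(a) For every $y$,
\begin{gather}
t\norm{y-z_u(t)}\le\norm{G_t(y)}\le2\norm{y-z_u(t)}. \label{eb}
\end{gather}

(b) We have $\norm{z_u(t)-u}\le R+1$, and $z_u(t)$ tends to the projection of $u$ onto $Z$ as $t\to0$.

(c) Let $h\in(0,1)$. The anchored ADMM iteration $y\leftarrow y-G_t(y)/(1+t)$ reaches $\norm{G_t(y)}\le th$ in finitely many steps. The ellipsoid method does so with $O\big(N^2\log\frac{4(R+2)}{t^2h}\big)$ evaluations of $F$.

{\it Proof}: See Appendix.

We call either method in (c) the \emph{fallback}.

\subsection{Corrector and predictor}
Fix an integer $q\ge1$ and a target order $p\in(1,q+1)$. Quadratic convergence corresponds to $q=p=2$.

The \emph{corrector} receives a point $y$, a weight $t$ and a spacing $h$. Agent $i$ evaluates $P^i$ on the stencil
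\begin{gather}
\{y^i+h\nu:\ \nu\in\mathbb Z_{\ge0}^d,\ \nu_1+\dots+\nu_d\le q\}. \label{stencil}
\end{gather}
These $\binom{d+q}{q}$ values determine a unique interpolating polynomial map $\hat P^i$ of degree at most $q$. Let $\hat F$ be (\ref{F}) with $\hat P$ in place of $P$. Let $J$ be the Jacobian of $\hat F$ at $y$, and $D^i$ that of $\hat P^i$ at $y^i$. Starting from $w=y$, the corrector performs $q$ steps
\begin{gather}
w\leftarrow w-(J+tI)^{-1}\big[\hat F(w)+t(w-u)\big] \label{chord}
\end{gather}
and returns $w$. These steps use no new proximal evaluations. If $J+tI$ or some $D^i+tI$ is singular, it returns $y$. For $q=1$, the corrector is one finite-difference Newton step.

The \emph{predictor} extrapolates corrected points in the variable $\sigma=t^{1/\rho}$. It depends on a triple $(u,\rho,A)$, where $u\in U$ and $\rho,A$ are positive integers. With $m=(q+1)A$, set
\begin{gather}
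s_k=2^{-p^k},\qquad h_k=s_k^A,\nonumber\\
\sigma_{k,j}=js_k/m,\qquad t_{k,j}=\sigma_{k,j}^{\rho},\qquad j\in[m].
\end{gather}
At iteration $k$, the trial points $y_{k,1},\dots,y_{k,m}$ must pass the test
\begin{gather}
\norm{G_{t_{k,j}}(y_{k,j})}\le t_{k,j}h_k\quad\text{for all }j\in[m]. \label{test}
\end{gather}
If they fail, the method takes the next triple from a fixed sequence, called the \emph{schedule}. A schedule is \emph{universal} if every triple with rational $u$ occurs in it infinitely often. Such a schedule depends only on $N$.

\begin{algorithm}[t]
\caption{AN-ADMM$(q,p)$}
Take the first triple of the schedule and set $y_{0,j}=u$.
\begin{algorithmic}[1]
\For{$k=0,1,2,\ldots$}
\State In one batch, evaluate the stencils (\ref{stencil}) of spacing $h_k$ at $y_{k,1},\dots,y_{k,m}$.
\If{(\ref{test}) fails}
\State \textbf{Restart:} take the next triple and update $m$, $h_k$, $\sigma_{k,j}$, $t_{k,j}$.
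\State Find points $y_{k,j}$ satisfying (\ref{test}) by the fallback, and evaluate their stencils.
\EndIf
\State \textbf{Report} $z_k=y_{k,m}$ and $x_k^i=P^i(z_k^i)$.
\State \textbf{Correct:} obtain $w_j$ from $(y_{k,j},t_{k,j},h_k)$, $j\in[m]$.
\State \textbf{Predict:} let $L$ be the polynomial of degree below $m$ with $L(\sigma_{k,j})=w_j$. Set $y_{k+1,j}=L(\sigma_{k+1,j})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Distributed implementation}
Each agent stores its own block of every vector, so the stencils and the predictor are local. For (\ref{chord}), note that $J=D+\Pi(I-2D)$ with $D=\mathrm{diag}(D^i)$. Agent $i$ forms
\begin{gather*}
W^i=(I-2D^i)(D^i+tI)^{-1},\\
r^i=\hat P^i(w^i)+t(w^i-u^i),\qquad v^i=w^i-2\hat P^i(w^i).
\end{gather*}
Substitution shows that (\ref{chord}) is
\begin{gather*}
w^i\leftarrow w^i-(D^i+tI)^{-1}(r^i-\gamma),\\
\Big[\sum_{i=0}^n(I+W^i)\Big]\gamma=\sum_{i=0}^n(W^ir^i-v^i).
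\end{gather*}
The $d\times d$ matrix on the left is invertible: a nonzero kernel vector $\gamma$ would give the kernel vector $((D^i+tI)^{-1}\gamma)_i$ of $J+tI$.

For each $j$, the corrector therefore needs one network sum of matrices and $q$ sums of vectors. The test needs one sum of vectors and one of scalars. Send matrices column by column, and pipeline the sums along a breadth-first tree rooted at $l$. An iteration without restart then takes
\begin{gather}
O\big(q\,\mathrm{diam}(\mathcal G)+m(d+q)\big) \label{rounds}
\end{gather}
rounds, in each of which a link carries at most one vector of $\R^d$ in each direction.

\section{CONVERGENCE ANALYSIS}
We treat single problems and parametric families together. Let $\Omega$ be the open ball of radius $R+3$ about the origin of $\R^N$. A \emph{definable family} is a set of problems indexed by $\theta\in\Theta$, with common $n,d,\mu,R$, such that each satisfies Assumption 1 and $(\theta,z)\mapsto P_\theta(z)$ is definable on $\Theta\times\Omega$. One problem satisfying Assumptions 1 and 2 is a definable family. We usually suppress $\theta$.

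The first lemma takes the place of a regularity condition. For a positive integer $a$, consider the following property of $u$ and $t$.

(T) The map $P$ is $C^{q+1}$ on the open ball of radius $t^a$ about $z_u(t)$, and its derivatives of orders $2,\dots,q+1$ have norm at most $t^{-a}$ there.

{\it Lemma 3}. For every definable family there are positive integers $\rho,a$ such that the following hold for every $\theta$.

(a) For every $u\in U$, the curve $\zeta(\sigma)=z_u(\sigma^\rho)$ agrees for small $\sigma>0$ with a curve analytic at $0$.

(b) There is a nowhere dense null set $E_\theta\subset U$ such that, for each $u\in U\setminus E_\theta$, property (T) holds for all sufficiently small $t$.

{\it Proof}: By Lemma 2(b), $\norm{z_u(t)}<R+2$. So $z_u(t)$ is the unique zero of $G_t$ in $\Omega$, and it is definable in $(\theta,u,t)$. Apply (F3) to each coordinate, with $(\theta,u)$ as parameter, and take a common multiple $\rho$ of the resulting indices. The curve is bounded, so it has no pole at $0$. This proves (a).

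Let $\Sigma_\theta$ be the set of points of $\Omega$ that have no neighborhood on which $P$ is $C^{q+1}$. It is closed in $\Omega$, definable jointly with $\theta$, and null by (F2). Consider
\[
Y_\theta=\{(u,t)\in U\times(0,1):z_u(t)\in\Sigma_\theta\}.
\]
The equation $G_t(z)=0$ says that $u=z+F(z)/t$. For fixed $t$, the section of $Y_\theta$ therefore lies in the image of $\Sigma_\theta$ under a Lipschitz map of $\R^N$, and is null. By Fubini's theorem, the section $\{t:(u,t)\in Y_\theta\}$ is null for almost every $u$.

Let $E_\theta$ be the set of $u$ for which this last section contains an interval. It is definable and null, hence nowhere dense. For $u\notin E_\theta$ the section is finite by (F2). Thus
\[
r(t)=\min\{1,\mathrm{dist}(z_u(t),\Sigma_\theta)\}
\]
is positive for all small $t$.

When $r(t)>0$, let $K(t)$ be $2/r(t)$ plus the largest norm of a derivative of $P$ of order $2,\dots,q+1$ on the closed ball of radius $r(t)/2$ about $z_u(t)$. Otherwise let $K(t)=0$. This function is definable in $(\theta,u,t)$. By (F3) there is one integer $a\ge1$ such that, for each $(\theta,u)$, we have $K(t)\le t^{-a}$ for small $t$. If $r(t)>0$, this gives both $r(t)/2\ge t^a$ and the derivative bounds in (T). \QEDB

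The corrector loses only a fixed power of $t$.

{\it Lemma 4}. There are $c_0,C_0>0$, depending only on $n,d,q$, with the following property. If (T) holds, $\norm{y-z_u(t)}\le h$ and $h\le c_0t^{a+1}$, then the output $w$ of the corrector satisfies
\[
\norm{w-z_u(t)}\le C_0\,t^{-q(a+1)}h^{q+1}.
\]

{\it Proof}: See Appendix.

Take $\rho,a$ from Lemma 3 and fix an integer
\begin{gather}
A>\rho\,\frac{p+q(a+1)}{q+1-p}. \label{A}
\end{gather}
Let $\delta(\theta,u)$ be the supremum of the numbers $\delta\in(0,\frac12]$ such that
\begin{itemize}
\item (T) holds for $0<t<\delta^\rho$, and
\item $\zeta$ is $C^m$ on $(0,\delta)$, with $\norm{\zeta'}\le1/\delta$ and $\norm{\zeta^{(m)}}\le1/\delta$.
\end{itemize}
Put $\delta(\theta,u)=0$ if there is no such number. A positive supremum itself has both properties. The function $\delta$ is definable by (F1), and it is positive for $u\notin E_\theta$ by Lemma 3.

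{\it Lemma 5}. There is $c_1>0$, depending only on $n,d,q,p,\rho,a,A$, with the following property. Suppose that (\ref{test}) holds at iteration $k$ with the triple $(u,\rho,A)$, and that $s_k<\min\{c_1,\delta(\theta,u)\}$. Then the predicted points pass (\ref{test}) at iteration $k+1$.

{\it Proof}: Write $s=s_k$, $\delta=\delta(\theta,u)$ and $\beta=m-\rho q(a+1)$. Constants $C$ depend only on the listed quantities. Condition (\ref{A}) is equivalent to
\begin{gather}
\beta>p(A+\rho). \label{beta}
\end{gather}
Since $q+1-p<q$, it also gives $A>\rho(a+1)$.

By (\ref{eb}) and (\ref{test}), $\norm{y_{k,j}-\zeta(\sigma_{k,j})}\le h_k=s^A$. Also $t_{k,j}\ge m^{-\rho}s^\rho$, so $h_k\le c_0t_{k,j}^{a+1}$ when $c_1$ is small. Lemma 4 yields
\[
\norm{w_j-\zeta(\sigma_{k,j})}\le Cs^{\beta},\qquad j\in[m].
\]
Let $L_0$ be the polynomial that interpolates the exact values $\zeta(\sigma_{k,j})$. After scaling by $s$, the nodes are the fixed numbers $j/m$. The Lagrange basis is therefore bounded on $[0,s]$ in terms of $m$ alone, and $\norm{L-L_0}\le Cs^\beta$ there.

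The interpolation remainder formula, applied to each coordinate, gives on $(0,s]$
\[
\norm{L_0-\zeta}\le\sqrt N\,s^m/\delta\le\sqrt N\,s^{m-1}\le\sqrt N\,s^\beta.
\]
The new nodes $\sigma_{k+1,j}$ lie in $(0,s]$. By (\ref{eb}), the left side of (\ref{test}) at iteration $k+1$ is thus at most $Cs^\beta$. Since $s_{k+1}=s^p$, the right side is at least $m^{-\rho}s^{p(A+\rho)}$. By (\ref{beta}), the test passes if $c_1$ is small enough. \QEDB

We can now state the main result.

{\it Theorem 1}. Let Assumptions 1 and 2 hold, and let $1<p<q+1$. With a universal schedule, AN-ADMM$(q,p)$ restarts only finitely often. There are $z_\star\in Z$ and constants $C,c>0$, depending on the problem, such that
\begin{gather}
\norm{z_k-z_\star}\le C\,2^{-c\,p^k}\quad\text{for all }k. \label{main}
\end{gather}
The same bound holds for every $\norm{x_k^i-x_\star}$, where $x_\star=P^i(z_\star^i)$ solves (\ref{prob}). Accuracy $\varepsilon$ is reached after $\log_p\log(1/\varepsilon)+O(1)$ batches, whose size is bounded independently of $\varepsilon$. In total the method uses $O(\log\log(1/\varepsilon))$ proximal evaluations and rounds of vector communication.

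{\it Proof}: View the problem as a family with one member, and take $\rho,A$ as above. The exceptional set of Lemma 3 is nowhere dense, so some rational $u\in U$ has $\delta(\theta,u)>0$.

Suppose that there are infinitely many restarts. Then $(u,\rho,A)$ is selected at arbitrarily late iterations, in particular at one with $s_k<\min\{c_1,\delta(\theta,u)\}$. The fallback enforces (\ref{test}) at that iteration. By Lemma 5 and induction the test never fails again, a contradiction.

Let $(u',\rho',A')$ be the last triple selected. It need not be the triple above, but it passes every later test. By (\ref{eb}), for large $k$,
\[
\norm{z_k-z_{u'}(s_k^{\rho'})}\le s_k^{A'}\le s_k.
\]
Let $z_\star$ be the projection of $u'$ onto $Z$. Lemmas 2(b) and 3(a) hold for every anchor, so $\norm{z_{u'}(t)-z_\star}=O(t^{1/\rho})$. Hence $\norm{z_k-z_\star}=O(s_k^{1/\rho})$, which is (\ref{main}). The bound for $x_k^i$ follows because $P^i$ is nonexpansive.

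By Lemma 2(c), the work up to the last restart is finite, and it does not depend on $\varepsilon$. Each later iteration uses one batch of $(q+1)A'\binom{d+q}{q}$ evaluations per function, and the rounds counted in (\ref{rounds}). \QEDB

For example, let $f^1$ be a linear function restricted to an affine space and $g$ the indicator of the semidefinite cone. Theorem 1 then solves every semidefinite program that has a primal-dual solution with zero gap, using $O(\log\log(1/\varepsilon))$ eigendecompositions.

Within a family, one batch size serves all members, however degenerate they are. The data affect only an additive term.

{\it Theorem 2}. For every definable family there are $\rho,A,C$ with the following property. Let $\theta\in\Theta$, $u\in U\setminus E_\theta$ and $\varepsilon\in(0,\frac12]$. Run AN-ADMM$(q,p)$ with the constant schedule $(u,\rho,A)$ and the ellipsoid fallback. Then it reports a point within $\varepsilon$ of the projection of $u$ onto $Z$ after at most
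\[
\log_p\log_2(1/\varepsilon)+C\log\big(1/\delta(\theta,u)\big)
\]
batches, each of at most $(q+1)A\binom{d+q}{q}$ evaluations per function.

{\it Proof}: Take $\rho,A$ as in (\ref{A}), and write $\delta=\delta(\theta,u)\le\frac12$. By Lemma 5, a restart at iteration $k$ requires $k=0$ or $s_{k-1}\ge\min\{c_1,\delta\}$. In both cases $p^k=O(\log(1/\delta))$.

Run the $m$ fallbacks of a restart in parallel. By Lemma 2(c), the restart costs $O(\log(1/s_k))=O(p^k)$ batches. Summing this geometric series bounds the cost of all restarts by $O(\log(1/\delta))$.

Let $z_\star$ be the projection of $u$ onto $Z$. For $s_k<\delta$, the test and the bound on $\zeta'$ give
\[
\norm{z_k-z_\star}\le h_k+s_k/\delta\le2s_k/\delta.
\]
It therefore suffices that $p^k\ge\log_2(2/(\varepsilon\delta))$. The right side is at most $\log_2(1/\varepsilon)\,(2+\log_2(1/\delta))$, and the claim follows. \QEDB

{\it Remark 1}. The block structure served only to shrink the stencil and distribute the work. Let $T:\R^N\to\R^N$ be any nonexpansive map that has a fixed point and is definable on balls. Put $F=(I-T)/2$, and interpolate $F$ itself on an $N$-dimensional stencil. The same proofs, with $F$ in place of $P$, give (\ref{main}). This covers splitting methods that take gradient steps on the smooth terms.

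\section{LOWER BOUNDS}
Consider deterministic methods for the case $n=d=1$, $g=0$, that access $f=f^1$ through $\prox_{\mu f}$ with fixed $\mu$. At iteration $k\ge1$, such a method uses the earlier answers to choose an estimate $x_k$ and at most $B$ query points. The proof of (a) follows the perturbation technique of Brent, Winograd and Wolfe \cite{bww}, with fractional powers added.

{\it Theorem 3}. Fix $B\ge1$ and any such method.

(a) For every $\lambda>1$ there are $C>0$ and a $C^2$ function $f$ satisfying Assumption 2, with $\frac23\le f''\le2$, such that
\[
|x_k-x_\star|\ge\exp(-C\lambda^k)\quad\text{for all }k\ge1.
\]

(b) For every $\varepsilon\in(0,1)$, guaranteeing accuracy $\varepsilon$ on the definable family $f(x)=\eta|x-\theta|$, with $\theta\in[0,1]$ and $\eta\in(0,1]$, requires at least $\log_{B+1}\frac1{2(1+\mu)\varepsilon}$ batches.

{\it Proof}: See Appendix.

With $B=1$, part (a) shows that $\Omega(\log\log(1/\varepsilon))$ evaluations are necessary, even under the assumptions of \cite{dn}. Since $\lambda$ is arbitrary, no batch size fixed in advance guarantees an order $p>1$ on the whole class. Part (b) shows that the additive term in Theorem 2 cannot be bounded independently of the data.

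\section{CONCLUSIONS}
For subanalytic convex problems with a KKT point, Newton's rate can be reached over a network from proximal evaluations alone, with no regularity condition at the solution. Degeneracy affects the batch size and the start-up cost, but it does not limit the order of convergence. These costs may be very large, and the analysis assumes exact arithmetic and exact proximal evaluations. We report no numerical experiments. Explicit bounds on $\rho$, $a$ and $\delta$ for particular problem classes remain to be found.

\appendix
\noindent\textbf{A. Proof of Lemma 1}

Let $v$ range over a closed ball. The map $P^i$ and the Moreau envelope of $f^i$ are continuous, so the pairs $(P^i(v),f^i(P^i(v)))$ lie in some closed ball $\mathcal B$. Each pair is the unique minimizer of $r+\norm{x-v}^2/(2\mu)$ over $(x,r)\in\mathrm{epi}f^i\cap\mathcal B$. This is a first-order description, so (F1) applies. \QEDB

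\medskip\noindent\textbf{B. Proof of Lemma 2}

The anchored iteration is $y\mapsto(y-F(y)+tu)/(1+t)$. It is a contraction whose fixed points are the zeros of $G_t$. This gives existence, uniqueness and the first part of (c). The map $G_t$ is $t$-strongly monotone and $2$-Lipschitz, which gives (a).

Let $z=z_u(t)$, and let $z_\star$ be the projection of $u$ onto $Z$. Monotonicity of $F$ and $F(z)=-t(z-u)$ give $(z-u)^\top(z-z_\star)\le0$. Hence $\norm{z-u}\le\norm{z_\star-u}\le R+1$. As $t\to0$, every cluster point is a zero of $F$ no farther from $u$ than $z_\star$, so it equals $z_\star$. This proves (b).

For the ellipsoid method (compare \cite{stw}), start with the ball of radius $R+2$ about $u$. Suppose that the current center $y$ has $\norm{G_t(y)}>th$. Then $e=\norm{y-z}>th/2$. Every $w$ within $t^2h/4$ of $z$ satisfies
\[
G_t(y)^\top(w-y)\le-te^2+2e\cdot t^2h/4\le0.
\]
The central cut with normal $G_t(y)$ therefore keeps this small ball. Each step multiplies the volume by at most $\exp(-1/(2N+2))$, and the bound follows. \QEDB

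\medskip\noindent\textbf{C. Proof of Lemma 4}

Write $z=z_u(t)$ and $K=t^{-a}\ge1$. Constants $C\ge1$ depend only on $n,d,q$. For small $c_0$, the closed ball of radius $(q+1)h$ about $y^i$ lies within distance less than $t^a$ of $z^i$. Since $P$ acts blockwise, the bounds of (T) apply to $P^i$ on that ball.

There, $P^i$ differs from its degree-$q$ Taylor polynomial at $y^i$ by at most $CKh^{q+1}$. Interpolation reproduces the Taylor polynomial. In the variable $(w^i-y^i)/h$, interpolation is a fixed linear map from stencil values to coefficients, so the interpolant of the remainder has coefficients at most $CKh^{q+1}$. In particular $\norm{D^i-(P^i)'(y^i)}\le CKh^q$.

Using also the bound on second derivatives and the orthogonality of $I-2\Pi$, we get, whenever $\norm{w-z}\le h$,
\begin{gather}
\norm{\hat F(w)-F(w)}\le CKh^{q+1},\nonumber\\
\norm{J-F'(w)}=\norm{D-P'(w)}\le CKh. \label{model}
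\end{gather}
Put $\omega=2CKh/t\ge h$, and take $c_0$ so small that $\omega\le\frac12$. Both $F'(y)$ and $P'(y)$ have positive semidefinite symmetric part. By (\ref{model}), $J+tI$ and all $D^i+tI$ are invertible, and $\norm{(J+tI)^{-1}}\le2/t$.

Since $F(z)+t(z-u)=0$, a step (\ref{chord}) from $w$ to $w^+$ satisfies
\[
w^+-z=(J+tI)^{-1}\big[J(w-z)-\hat F(w)+F(z)\big].
\]
If $\norm{w-z}\le h$, then (\ref{model}) and integration of $F'$ along $[z,w]$ give
\[
\norm{w^+-z}\le\omega\big(\norm{w-z}+h^q\big).
\]
For $0\le r<q$ we have $h^q\le h^{r+1}\le(2\omega)^rh$. By induction, the error after $r\le q$ steps is at most $(2\omega)^rh\le h$. For $r=q$ this bound is $(4C)^qt^{-q(a+1)}h^{q+1}$. \QEDB

\medskip\noindent\textbf{D. Proof of Theorem 3}

(a) Choose an odd integer $\rho\ge B\lambda/(\lambda-1)^2$.

{\it The functions.} For a real power series $\varphi(s)=\sum_j\alpha_js^j$, put $|\varphi|_*=\sum_j|\alpha_j|2^j$. This norm is submultiplicative. Let $\mathcal V$ be the Banach space of series of finite norm that have $\alpha_j=0$ for $0<j<\rho$ and vanish, together with their derivative, at $\pm1$.

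For $\varphi\in\mathcal V$ with $|\varphi|_*\le1$, define
\[
X(w)=\begin{cases}w+\varphi(w^{1/\rho}),&|w|\le1,\\ w,&|w|>1.\end{cases}
\]
For $s=w^{1/\rho}\in[-1,1]$ we have $X'(w)=1+\sum_{j\ge\rho}(j/\rho)\alpha_js^{j-\rho}$. Hence $X$ is $C^1$ and $\frac12\le X'\le\frac32$.

Let $f'=X^{-1}$. Then $f$ is $C^2$, $\frac23\le f''\le2$ and $x_\star=\varphi(0)$. The answer to a query $z$ is $X(w)$, where $w$ solves $X(w)+\mu w=z$. The graph of the proximal mapping consists of two rays and an analytic image of $[-1,1]$, so Assumption 2 holds. Also,
\begin{gather}
|z-\varphi(0)|\le2(1+\mu)|w|. \label{wlow}
\end{gather}

{\it Invisible perturbations.} Let $\sigma_1,\dots,\sigma_M$ be a list of real numbers with $0<\tau\le|\sigma_i|\le1$, containing each of $\pm1$ twice. Put $H(s)=\prod_i(1-s/\sigma_i)$. Let $S$ be the Taylor polynomial of degree $\rho-1$ of $1/H$ at $0$, and let $Q=HS$.

Then $Q=1+O(s^\rho)$, $Q\in\mathcal V$, and $Q$ vanishes on the list. The coefficient of $s^j$ in $1/H$ has modulus at most $(M/\tau)^j$, so
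\begin{gather}
|Q|_*\le\rho\,(2M/\tau)^{\rho-1}\prod_i\frac3{|\sigma_i|}. \label{Q}
\end{gather}

{\it The adversary.} Put $\varepsilon_k=(1+\mu)\exp(-C\lambda^k)$ and $\varphi_0=0$. At iteration $k$, form $Q_k$ from the list consisting of $\pm1$, each twice, and the numbers $w^{1/\rho}$ of all earlier answers with $|w|<1$. Set
\[
\varphi_k=\varphi_{k-1}+c_kQ_k,\qquad|c_k|\le3(B+1)\varepsilon_k.
\]
Choose $c_k$ so that $\varphi_k(0)$ is at distance at least $2\varepsilon_k$ from $x_k$ and from each new query. This is possible because the excluded values have total length at most $4(B+1)\varepsilon_k$. Answer according to $\varphi_k$. Earlier answers remain valid because $X$ is unchanged at their values of $w$.

We show by induction that $|c_kQ_k|_*\le2^{-k}$ if $C$ is large. By (\ref{wlow}), the list entries from iteration $j<k$ have modulus at least $\exp(-C\lambda^j/\rho)$. The list has $M\le Bk+4$ entries. So (\ref{Q}) and the choice of $\rho$ give
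\begin{align*}
\log|Q_k|_*&\le C'k+C\lambda^{k-1}\Big[\frac{\rho-1}{\rho}+\frac{B\lambda}{\rho(\lambda-1)}\Big]\\
&\le C'k+C\lambda^k-C\lambda^{k-1}/\rho,
\end{align*}
where $C'$ depends only on $B$ and $\rho$. Hence
\[
|c_kQ_k|_*\le3(B+1)(1+\mu)\exp\big(C'k-C\lambda^{k-1}/\rho\big).
\]
For $C$ large, this is at most $2^{-k}$ for all $k\ge1$. Enlarging $C$ also ensures that $\sum_{j>k}|c_j|\le\varepsilon_k$ for all $k$.

The limit $\varphi=\lim\varphi_k$ lies in the unit ball of $\mathcal V$, and its function $f$ is consistent with every answer. Since $|\varphi(0)-\varphi_k(0)|\le\varepsilon_k$, we get $|x_k-x_\star|\ge\varepsilon_k$.

(b) Take $\eta=\varepsilon$. If $|z-\theta|>\mu\varepsilon$, the answer to the query $z$ depends on $\theta$ only through the sign of $z-\theta$. Suppose that all $\theta$ in an interval of length $\ell$ have produced the same answers so far. Remove the points within $\mu\varepsilon$ of the next $B$ queries. At most $B+1$ intervals remain, and the answers are constant on each. The longest has length $\ell'$ with
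\[
\ell'+2\mu\varepsilon\ge(\ell+2\mu\varepsilon)/(B+1).
\]
After $k$ batches, an interval of length at least $(B+1)^{-k}-2\mu\varepsilon$ remains. Accuracy $\varepsilon$ requires this length to be at most $2\varepsilon$, which gives the bound. \QEDB

\end{document}
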